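# The Number of Components in Kernel Partial Least Squares Does Not Transfer Between Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel partial least squares (KPLS) and the kernel minimal residual method (KMR) attain the minimax rate $N^{-2r/(2r+s)}$ when the number of iterations is chosen by hold-out and the selected iterate is kept. We ask whether this number remains good for another sample, and show that it need not. With the best deterministic number of iterations, chosen with full knowledge of the distribution, the worst-case rate of both methods is exactly of order $(\log\log N/\log N)^{2r(2+1/s)}$. A logarithmic lower bound persists for a single distribution with noise independent of the input. We also construct a distribution on which hold-out has an almost parametric rate, while hold-out or $V$-fold cross-validation followed by refitting on all the data is inconsistent. The proofs use polynomial interpolation and the random splitting of a multiple eigenvalue.

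**Keywords** Learning theory · Kernel partial least squares · A priori stopping rule · Cross-validation · Refitting

**Mathematics Subject Classification** 68T05 · 62G08 · 65F10

## 1 Introduction

*Partial least squares* regression [17] and its kernel version [16] have one tuning parameter, the number $m$ of components, or iterations. Let $K$ be a Mercer kernel on a compact metric space $\mathscr X$, with reproducing kernel Hilbert space $(\mathscr H_K,\|\cdot\|_K)$. For a sample $D=\{(x_i,y_i)\}_{i=1}^N$ put
$$f_{K,D}=\frac1N\sum_{i}y_iK(\cdot,x_i),\qquad L_{K,D}f=\frac1N\sum_i f(x_i)K(\cdot,x_i),$$
and let $\mathscr K_m=\operatorname{span}\{L_{K,D}^if_{K,D}:0\le i<m\}$. The KPLS and KMR iterates are, respectively,
$$f^{[0]}_{D,m}=\arg\min_{f\in\mathscr K_m}\sum_i(f(x_i)-y_i)^2,\qquad f^{[1]}_{D,m}=\arg\min_{f\in\mathscr K_m}\|L_{K,D}f-f_{K,D}\|_K. \tag{1}$$

Lin and Zhou [13] proved optimal learning rates for both methods. Their rule trains on half of the data, selects $m$ on the other half, and returns the selected iterate of that same run. In applications, the selected $m$ is usually reported as a feature of the problem, and the method is run again with this $m$ on all the data. This presupposes that a number of components which is good for one sample is good for another. For gradient descent, even a number of steps fixed before seeing any data gives the optimal rate [12].

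We therefore ask two questions. What rate can KPLS reach with a number of components that depends on the distribution but not on the sample? Does the guarantee of [13] survive refitting? We show that the rate is logarithmic, determine it exactly, and prove that refitting can destroy consistency.

The reason is that the iteration can spend many steps on a few large empirical eigenvalues before it learns the rest of the signal, and then fit the noise almost at once. The length of the delay depends on fine details of the sample. In particular, sampling splits a multiple eigenvalue into a narrow cluster, and a larger sample gives a narrower cluster and a shorter delay. That clusters delay conjugate gradients is known from Greenbaum's work on rounding errors [10]. Here we measure the delay caused by sampling and compare it with the range of good iterations.

## 2 Main Results

The sample is drawn independently from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We assume $|y|\le1$ and $K(x,x)\le1$. Let $\pi_1$ denote truncation to $[-1,1]$ and $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$. Every statement below holds for both $v\in\{0,1\}$, and we write
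$$\mathscr E(D,m)=\|\pi_1f^{[v]}_{D,m}-f_\rho\|_\rho^2 .$$

Let $L_K$ be the integral operator of $K$ and $\mathscr N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$. For $r\ge1/2$ and $0<s\le1$, let $\mathscr M(r,s)$ be the class of problems $(\mathscr X,K,\rho)$ with
$$f_\rho=L_K^rh,\quad \|h\|_\rho\le1,\qquad \mathscr N(\lambda)\le\lambda^{-s}\quad(\lambda>0). \tag{2}$$
These are the assumptions of [13] with the constants normalized to one. Note that $\mathscr N(\lambda)\le\lambda^{-s}\operatorname{Tr}L_K^s$.

**Definition 1** Split $D$ into $V$ folds $D_1,\dots,D_V$ of equal size. The *$V$-fold criterion* is the average over $u$ of
$$\frac1{|D_u|}\sum_{(x,y)\in D_u}\big(\pi_1f^{[v]}_{D\setminus D_u,m}(x)-y\big)^2,\qquad 0\le m<2N.$$
The *hold-out criterion* is the single term with $V=u=2$. An index $m$ is *admissible* for a criterion if its value is within $N^{-1/4}$ of the minimum.

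Admissibility covers exact minimizers and rules that allow a tolerance of the order of a standard error. For a minimizer $m^*$ of the hold-out criterion, [13, Theorem 1] gives the minimax rate of [5],
$$E[\mathscr E(D_1,m^*)]=O\big(N^{-2r/(2r+s)}\big). \tag{3}$$
No deterministic index comes close to this guarantee.

**Theorem 1** *There are $c,C>0$, depending only on $r$ and $s$, such that for all large $N$*
$$c\Big(\frac{\log\log N}{\log N}\Big)^{2r(2+1/s)}\le\sup_{\mathscr M(r,s)}\ \inf_{m\ge0}E[\mathscr E(D,m)]\le C\Big(\frac{\log\log N}{\log N}\Big)^{2r(2+1/s)} .$$

The infimum is inside the supremum, so $m$ may depend on $K$, $\rho$ and $N$. By conditioning, the lower bound also applies to any random index independent of $D$, such as one tuned on a second sample.

The example behind Theorem 1 changes with $N$ and is almost noiseless at one point. Neither feature is needed for a logarithmic bound. For the next two theorems, fix any centered law on $[-1/2,1/2]$ with variance $\varsigma^2>0$. A problem has *independent noise* if $y-f_\rho(x)$ has this law and is independent of $x$.

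**Theorem 2** *There are a problem in $\mathscr M(r,s)$ with independent noise and a constant $C$ such that, for infinitely many $N$,*
$$\inf_{m\ge0}\mathbf P\big[\mathscr E(D,m)\ge(\log N)^{-C}\big]\ge1/3 .$$

A cross-validated index does depend on $D$. Refitting with it can nevertheless be worse still.

**Theorem 3** *There are a problem with independent noise, a constant $c_0>0$, and sample sizes $N_\ell$ divisible by $\ell!$, with the following properties.*

*(i) $f_\rho$ lies in the range of $L_K^r$ for every $r>0$, and $\operatorname{Tr}L_K^s<\infty$ for every $s>0$.*

*(ii) Take the hold-out criterion, or the $V$-fold criterion for any fixed $V\ge2$. With probability tending to one along $N=N_\ell$, every admissible $m$ satisfies $\mathscr E(D,m)\ge c_0$.*

By (i) and (3), on this problem $\pi_1f^{[v]}_{D_1,m^*}$ has risk $O(N^{-1+\delta})$ for every $\delta>0$, while $\pi_1f^{[v]}_{D,m^*}$ is inconsistent. Keeping the selected iterate is thus essential in [13]. To train on all the data safely, one can exchange the two halves and average the two selected predictors, which preserves (3) by convexity.

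The closest earlier negative result is due to Eicke, Louis and Plato [8]. They showed that no stopping index depending only on the noise level makes conjugate gradients a regularization method for deterministic ill-posed problems. There the perturbation is adversarial. Here it comes from sampling, and the index may depend on the solution.

On the positive side, Blanchard and Krämer [3] and Delaigle and Hall [7] compare empirical and population iterates through a Hankel matrix of moments. The former obtain consistency, and the latter obtain bounds for deterministic $m$ in terms of the smallest eigenvalue of that matrix. Our upper bound uses their comparison but needs no hypothesis on this eigenvalue. The polynomial rates in [1,4,11,13] all use sample-dependent indices, and Theorems 1 and 2 show that under (2) this is unavoidable. Overshooting by a single step is discussed in [11], and retraining after validation is studied for general learners in [15]. We know of no earlier inconsistency result for cross-validated KPLS.

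Our examples are constructed for the purpose. Theorems 2 and 3 concern sparse sequences of sample sizes, and we make no claim about a number of folds that grows with $N$.

## 3 Criteria for Underfitting and Overfitting

Throughout, $N\to\infty$ and $L=\log N$. Inequalities are asserted for large $N$, and "with high probability" means with probability tending to one.

Let $S$ be a sample of size $n\in[N/2,N]$ with label vector $\mathbf y$, and let $A=\frac1n[K(x_i,x_j)]$. Denote by $\mathscr P_m$ the real polynomials $p$ of degree at most $m$ with $p(0)=1$. Each $p=1-tq\in\mathscr P_m$ gives the element
$$f=\frac1n\sum_i(q(A)\mathbf y)_iK(\cdot,x_i)\in\mathscr K_m,\qquad \mathbf y-f(\mathbf x)=p(A)\mathbf y. \tag{4}$$
The iterate (1) corresponds to any minimizer over $\mathscr P_m$ of
$$J(p)=\tfrac1n\|A^{v/2}p(A)\mathbf y\|^2. \tag{5}$$
A minimizer satisfies $J(p)\le J(1)\le1$.

With $T_g$ the Chebyshev polynomial, the Fejér polynomial $F_g(u)=(1-T_g(1-2u))/(2g^2u)$ belongs to $\mathscr P_{g-1}$ and satisfies
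$$0\le F_g(u)\le\min\{1,(g^2u)^{-1}\}\quad(0\le u\le1),\qquad |F_g(u)|\le(4u)^g\quad(u\ge1). \tag{6}$$

We call $x$ an *atom* if it has positive mass, $K(x,x)>0$, and $K(x,x')=0$ for $x'\ne x$. Its indicator is an eigenfunction of $L_K$ with *eigenvalue* $K(x,x)\rho_X(\{x\})$. If $x$ is sampled $n_x$ times with mean label $\bar y_x$, its *empirical eigenvalue* is $\sigma_x=K(x,x)n_x/n$. Then
$$f(x)=(1-p(\sigma_x))\bar y_x,\qquad\text{and $x$ contributes }\ \sigma_x^v\,\frac{n_x}{n}\,\bar y_x^2\,p(\sigma_x)^2\ \text{ to }J(p). \tag{7}$$
For $v=0$ it also contributes a term independent of $p$, which we drop when comparing polynomials.

Consider disjoint sets $I$ of mass $N^{-o(1)}$, on each of which $f_\rho$ is constant. Define $n_I$ and $\bar y_I$ in the same way. By Hoeffding's inequality, with high probability they all satisfy
$$\Big|\frac{n_I}{n\rho_X(I)}-1\Big|\le N^{-1/3},\qquad|\bar y_I-f_\rho(I)|\le N^{-1/3}. \tag{8}$$

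A *ladder* with parameters $(k,\alpha,\tau,a)$ consists of $k$ atoms of mass $\alpha$ with eigenvalues $\tau(2i-1)^2$, $1\le i\le k$, on which $f_\rho=a\in(0,1/2]$. We always have $k\to\infty$ and $k,1/\alpha,1/\tau,1/a=N^{o(1)}$. Let $\sigma_1,\dots,\sigma_k$ be its empirical eigenvalues.

In the next two lemmas there are $j$ further atoms, $1\le j=o(k)$, with a common eigenvalue $\theta\ge\tau k^3$ and distinct empirical eigenvalues $z_1,\dots,z_j$. All $k+j$ atoms are assumed to satisfy (8). Put
$$R(t)=\prod_{i=1}^k\Big(1-\frac t{\sigma_i}\Big),\qquad H=\sum_{i=1}^k\log\frac{\theta}{\tau(2i-1)^2},\qquad\Gamma=\max_l\prod_{l'\ne l}\frac{\theta}{|z_l-z_{l'}|}.$$
Let $\Lambda_{\sigma_i},\Lambda_{z_l}$ be the Lagrange basis polynomials of the $k+j$ nodes.

**Lemma 1** *We have $|R(z)|=e^{H+O(1)}$ whenever $|z/\theta-1|\le N^{-1/3}$. Moreover,*
$$\sum_i\Lambda_{\sigma_i}(0)^2\le3,\qquad\max_l|\Lambda_{z_l}(0)|=\Gamma e^{-H+O(1)}.$$

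*Proof* The first claim follows from $|R(z)|=\prod_i(z/\sigma_i)(1-\sigma_i/z)$ and $\sigma_i/z=O(1/k)$. The last follows from $\Lambda_{z_l}(0)=R(z_l)^{-1}\prod_{l'\ne l}z_{l'}/(z_{l'}-z_l)$. Next,
$$|\Lambda_{\sigma_i}(0)|^{-1}=\prod_{i'\ne i}|1-\sigma_i/\sigma_{i'}|\ \prod_l(1-\sigma_i/z_l).$$
The second product is $1+O(j/k)$. The relative gaps of the ladder are at least of order $1/k$. So by (8) the first product is $1+o(1)$ times
$$\prod_{i'\le k,\ i'\ne i}\Big|1-\frac{(2i-1)^2}{(2i'-1)^2}\Big|\ \ge\prod_{i'\ge1,\ i'\ne i}\Big|1-\frac{(2i-1)^2}{(2i'-1)^2}\Big|=\frac{\pi(2i-1)}4 .$$
The equality comes from differentiating the product formula for $\cos(\pi x/2)$ at $x=2i-1$. Since $\sum_i(2i-1)^{-2}\le\pi^2/8$, the sum in the lemma is at most $2+o(1)$. □

**Lemma 2** *Suppose that $\Gamma e^{-H}\le N^{-4}$ and that each of the $j$ further atoms has $\sigma_x(n_x/n)\bar y_x^2\ge N^{-4}$. Then $\mathscr E(S,m)\ge\alpha a^2/20$ for all $m<k+j$.*

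*Proof* Let $p$ minimize (5). By (7) and $J(p)\le1$, we have $|p(z_l)|\le N^2$. Interpolation and Lemma 1 give
$$1=p(0)=\sum_i\Lambda_{\sigma_i}(0)p(\sigma_i)+o(1),$$
so $\sum_ip(\sigma_i)^2\ge1/4$. At a ladder atom, $a/2\le\bar y_x\le3/4$, and (7) yields
$$|\pi_1f(x)-\bar y_x|\ge\tfrac a2\min\{1,|p(\sigma_x)|\}.$$
Over the ladder, the vector $(\pi_1f(x)-\bar y_x)$ therefore has Euclidean norm at least $a/4$. The vector $(\bar y_x-a)$ has norm $o(a)$, and each atom has mass $\alpha$. □

We turn to overfitting. A *bulk* is a set $\Omega$ of mass at least $1/3$ such that $K$ vanishes between $\Omega$ and its complement. On $\Omega$ the label is centered, independent of $x$, and has variance $\varsigma^2$. The bulk is divided into $BN$ cells of equal mass, where $B=\lceil600/\varsigma^2\rceil$.

For the sample $D$, let $n_I$ be the cell counts and $U$ the set of indices of points that are alone in their cells. Put $Z=\sum_In_I^2(n_I-1)^2$. At most $Z$ sample points in $\Omega$ have an index outside $U$.

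**Lemma 3** *With high probability,*
$$\max_In_I\le L,\qquad Z\le\varsigma^2N/64,\qquad\sum_{i\in U}y_i^2\ge\varsigma^2N/4. \tag{9}$$
*Assume (9). Suppose that for each $i\in U$ a function $f$ equals a constant $u_i$ on at least half of the cell of $x_i$, and that $\sum_{i\in U}(u_i-y_i)^2\le Z+o(N)$. Then $\|\pi_1f-f_\rho\|_\rho^2\ge c_0:=\varsigma^2/(96B)$.*

*Proof* The first bound follows from $\mathbf P[n_I\ge L]\le1/\lceil L\rceil!$. In falling factorials, $n^2(n-1)^2=(n)_4+4(n)_3+2(n)_2$, and $E(n_I)_i\le B^{-i}$. Hence $EZ\le7N/B$. Increasing functions of distinct multinomial counts are negatively correlated, so $\operatorname{Var}Z=O(N)$, which gives the second bound. Then $|U|\ge0.3N$, and the third bound follows from the law of large numbers, conditionally on the inputs.

Truncation does not increase $|u_i-y_i|$. By the triangle inequality, $\sum_U(\pi_1u_i)^2\ge\varsigma^2N/16$. Half a cell has mass at least $1/(6BN)$, and $f_\rho=0$ on $\Omega$. □

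To obtain single distributions we superpose infinitely many scales.

**Definition 2** A *layered problem* is built as follows. Let $N_0$ be large, and let $N_\ell$ be a multiple of $\ell N_{\ell-1}$ with $\log\log N_\ell\ge N_{\ell-1}$. At level $\ell\ge1$ we write $N=N_\ell$ and usually omit the index $\ell$.

Level $\ell$ has a ladder $(k,\alpha,\tau,a)$ and a *cluster* of $d$ atoms of mass $\alpha$ and eigenvalue $\theta$, on which also $f_\rho=a$. It has one more parameter $\beta$. We require
$$\alpha=\frac{N_{\ell-1}^{-2}}{k+d},\qquad d=N^{o(1)},\qquad\tau k^4\le\theta\le\frac\alpha L,\qquad e^{-L^3}\le\beta\le e^{-L^2}. \tag{10}$$

The remaining mass is spread uniformly on the product $\Omega$ of finite sets of sizes $BN_1,N_2/N_1,N_3/N_2,\dots$. Fixing the first $\ell$ coordinates divides $\Omega$ into $BN_\ell$ sets, called *$\ell$-cells*. On $\Omega$ put $f_\rho=0$ and
$$K(x,x')=\sum_{\ell\ge1}\beta_\ell\,\mathbf 1[x,x'\text{ lie in the same $\ell$-cell}].$$
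The space $\mathscr X$ is the disjoint union of $\Omega$ and the one-point compactification of the set of atoms, with $K=0$ at the added point. The noise is independent.

The kernel is continuous because $\theta/\alpha\to0$ and $\sum\beta_\ell\le1$. The set $\Omega$ with its $\ell$-cells is a bulk for $N=N_\ell$. On $\Omega$, the operator $L_K$ is a combination of commuting projections of ranks $BN_\ell$ with coefficients at most $\beta_\ell$. Hence, for $0<s\le1$,
$$\operatorname{Tr}L_K^s\le\sum_\ell\big(BN_\ell\beta_\ell^s+(k_\ell+d_\ell)\theta_\ell^s\big),\qquad\|L_K^{-r}f_\rho\|_\rho\le\sup_\ell a_\ell\tau_\ell^{-r}. \tag{11}$$

Let $\Pi$ consist of the atoms of levels at most $\ell$ and the $(\ell-1)$-cells. These sets cover all but $2N^{-2}$ of the mass. In $\mathbb R^n$, let $P$ be the orthogonal projection onto vectors constant on each member of $\Pi$. Let $Q$ be the projection onto vectors supported on $\Omega$ and constant on $\ell$-cells. Put $\eta=2L\beta/n$ and $\beta'=\sum_{l>\ell}\beta_l=o(\beta)$.

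**Lemma 4** *With high probability, the members of $\Pi$ contain the whole sample and satisfy (8), and the following hold.*

*(i) Every eigenvalue of $A$ is either small (at most $\eta$) or large (at least $N^{-2}$). At most $L$ large eigenvalues do not come from atoms of level $\ell$.*

*(ii) $A\ge N^{-2}P$, $A\ge(\beta/n)Q$ and $AQ=QA$. On vectors supported on $\Omega$ and annihilated by $Q$, the matrix $A$ acts as $\beta'/n$.*

*Proof* The members of $\Pi$ have mass $N^{-o(1)}$, so (8) applies. With high probability no atom of a higher level is sampled, no two points share an $(\ell+1)$-cell, and no $\ell$-cell holds more than $L$ points. The block of $nA$ on $\Omega$ is then
$$\sum_{l<\ell}\beta_lG_l+(\beta G_\ell+\beta'I),$$
where $G_l$ is the zero-one matrix recording which points share an $l$-cell. Each $G_l$ dominates the projection onto its range, and these ranges increase with $l$.

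So the first sum has rank at most $BN_{\ell-1}$, and its nonzero eigenvalues are at least $\beta_{\ell-1}\ge1/N$. The bracket is positive with norm at most $2L\beta$. Every atom in $\Pi$ has $\sigma_x\ge N^{-2}$, and there are $O(N_{\ell-1})$ atoms of lower levels. Now (ii) is immediate, and (i) follows from Weyl's inequalities. □

Let $W(t)=\prod(1-t/\sigma)$, the product being over the at most $L$ eigenvalues in (i). Then $|W|\le e^{2L^2}$ on $[0,1]$. The following criterion is proved in the appendix.

**Proposition 1** *In a layered problem, the following holds with high probability for $S=D$ and all $m$. Suppose that some $\psi\in\mathscr P_{m-2\lceil L\rceil}$ has all its zeros in $[N^{-2},\infty)$, and that $|\psi(\sigma_x)|\le\beta^{L^{0.58}}$ at every atom of level $\ell$. Then $\mathscr E(D,m)\ge c_0$.*

## 4 Learning Rates for a Deterministic Number of Iterations

This section proves the upper bound in Theorem 1. We stop just before the population moment matrix becomes ill conditioned. The main point is that ill conditioning itself forces the approximation error to be small.

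Let $\nu$ be the spectral measure of $L_K$ at $f_\rho$ in $L^2_{\rho_X}$. By (2), $\int t^{-2r}d\nu\le1$, so $\nu([0,\lambda])\le\lambda^{2r}$. Put
$$\mu_i=\int t^{i+v+1}d\nu=\langle L_Kf_\rho,L_K^{i+v}L_Kf_\rho\rangle_K,\qquad M_m=[\mu_{i+l+1}]_{0\le i,l<m},$$
$$k=\Big\lfloor\frac{L}{100(2+1/s)\log L}\Big\rfloor,\qquad\lambda=k^{-2-1/s}.$$

**Theorem 4** *Assume (2). Let $m$ be the largest integer in $\{0,\dots,k\}$ with $M_m\ge N^{-1/20}I$, the condition being void for $m=0$. Then $E[\mathscr E(D,m)]\le C\lambda^{2r}$ for $N\ge C$, where $C$ depends only on $r$ and $s$.*

*Proof* Let $\bar p$ minimize $\bar J(p)=\int t^vp^2d\nu$ over $\mathscr P_m$.

*Step 1. Bounding the population objective.* We show that
$$\bar J(\bar p)\le C\lambda^{2r+v}. \tag{12}$$

If $m=k$, we use a classical construction (see [9, Chapter 7]). The decreasing eigenvalues $\lambda_i$ of $L_K$ satisfy $i/2\le\mathscr N(\lambda_i)\le\lambda_i^{-s}$. So fewer than $k/2$ of them exceed $t_0=(4/k)^{1/s}$. With $l=\lceil r+1/2\rceil$ and $g=\lceil k/(2l)\rceil$, take
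$$p(t)=F_g(t/t_0)^l\prod_{\lambda_i>t_0}(1-t/\lambda_i)\in\mathscr P_k.$$
By (6), $t^{2r+v}p(t)^2\le(t_0/g^2)^{2r+v}$ on the spectrum. This gives (12).

If $m<k$, then $M_{m+1}$ has an eigenvalue below $N^{-1/20}$. So some polynomial $u$ of degree at most $m$, whose coefficient vector has Euclidean norm one, satisfies $\int t^{v+2}u^2d\nu<N^{-1/20}$. Write $u=c\prod_z(t-z)$ over its complex roots. The sum of the absolute values of its coefficients is at least one, so $|c|\prod_z(1+|z|)\ge1$.

Let $z'$ be the point of $[\lambda,1]$ nearest to $z$. For $t\in[\lambda,1]$ we have $1+|z|\le2+|t-z|$, and therefore
$$|t-z'|\le\min\{1,|t-z|\}\le\frac{3|t-z|}{1+|z|}.$$
Thus $p=\prod_z(1-t/z')\in\mathscr P_m$ satisfies $|p|\le1$ on $[0,\lambda]$ and $|p|\le(3/\lambda)^k|u|$ on $[\lambda,1]$. Since $(3/\lambda)^{2k}\le N^{1/50+o(1)}$,
$$\bar J(p)\le\lambda^{2r+v}+(3/\lambda)^{2k}\lambda^{-2}N^{-1/20}\le2\lambda^{2r+v}.$$

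*Step 2. Bounding the population error.* We claim that $\int\bar p^2d\nu\le C\lambda^{2r}$. For $v=0$ this is (12), so let $v=1$.

As $M_m$ is positive definite, $\bar p$ is the orthogonal polynomial of degree $m$ for $t^2d\nu$, and its zeros lie in $(0,1]$. Let $t_1$ be the smallest, with $t_1=\infty$ if $m=0$. Then $0\le\bar p\le1-t/t_1$ on $[0,t_1]$. If $t_1\ge\lambda$, the integral is at most $\nu([0,\lambda])+\bar J(\bar p)/\lambda$, as required.

If $t_1<\lambda$, we follow Nemirovskii [14] and use orthogonality to $\bar p/(t-t_1)$:
$$t_1\int_{t>t_1}\bar p^2d\nu\le\int_{t>t_1}\frac{t^2\bar p^2}{t-t_1}d\nu=\int_{t<t_1}\frac{t^2\bar p^2}{t_1-t}d\nu\le t_1\,\nu([0,t_1]).$$
Hence $\int\bar p^2d\nu\le2\lambda^{2r}$.

*Step 3. Passing to the sample.* We argue as in [3,7]. Write $\bar p=1-\sum_{i<m}c_it^{i+1}$, so that $M_m\mathbf c=(\mu_i)_{i<m}$. Likewise $f^{[v]}_{D,m}=\sum_{i<m}\hat c_iL_{K,D}^if_{K,D}$, where $\hat{\mathbf c}$ solves the same system with moments $\hat\mu_i=\langle f_{K,D},L_{K,D}^{i+v}f_{K,D}\rangle_K$.

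Both $\|L_{K,D}-L_K\|_{HS}$ and $\|f_{K,D}-L_Kf_\rho\|_K$ have second moment at most $1/N$. Outside an event of probability at most $2N^{-1/2}$, both are at most $N^{-1/4}$. The operators and functions involved have norm at most one, so $|\hat\mu_i-\mu_i|\le(i+3)N^{-1/4}$.

From $\|M_m^{-1}\|\le N^{1/20}$ we get $\|\mathbf c\|\le N^{1/20+o(1)}$ and $\|\hat{\mathbf c}-\mathbf c\|\le N^{1/10-1/4+o(1)}$. So $f^{[v]}_{D,m}$ is within $N^{-1/8}$ of $f_\rho-\bar p(L_K)f_\rho$ in $\mathscr H_K$, and hence in $L^2_{\rho_X}$. Step 2 and the bound $\mathscr E\le4$ finish the proof. □

## 5 Proving Main Results

We need two more facts, both proved in the appendix.

**Lemma 5** *Let $\zeta_1,\dots,\zeta_d$ be real numbers at mutual distance at least $\delta$. Let $e_i$ be the norm of the monic orthogonal polynomial of degree $i$ for the counting measure on these points. Then $e_i/e_{i-1}\ge\delta/(2\sqrt d)$ for $1\le i<d$.*

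**Proposition 2** *In a layered problem with $d=\lceil e^{L^{0.7}}\rceil$, put $\gamma=L^{-0.65}$ and $w_n=\sqrt{2\log d/(n\alpha)}$, and assume $k=L^{O(1)}$. With high probability, the numbers $(\sigma_x/\theta-1)/w_n$, for $x$ in the cluster, lie in $[-1-\gamma,1+\gamma]$, and every point of $[-1+\gamma,1-\gamma]$ is within $k^{-4}$ of one of them.*

We also use two standard approximations. The total variation distance between $\mathrm{Bin}(N,q)$ and $\mathrm{Poisson}(Nq)$ is at most $q$ [2]. A standardized Poisson variable of mean $\mu\ge1$ is within $O(\mu^{-1/2})$ of a standard normal variable, in both the Kolmogorov and the Wasserstein-1 distance [6].

**Proof of Theorem 1.** The upper bound is Theorem 4. For the lower bound put
$$k=\lceil5L/\log L\rceil,\qquad\theta=3^{-1/s},\qquad\tau=\tfrac14\theta k^{-2-1/s},\qquad\beta=N^{-2/s}.$$
The space consists of three groups of atoms, each group of mass $1/3$:

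- a ladder with $\alpha=1/(3k)$, $a=\sqrt k\,\tau^r$, and noiseless labels;
- one atom $x_0$ with eigenvalue $\theta$, whose label is $1$ or $-1$ with probability $1/(2N)$ each, and $0$ otherwise;
- a bulk whose $BN$ cells are atoms with $K(x,x)=\beta$ and fair $\pm1$ labels.

Then $K\le1$, $\operatorname{Tr}L_K^s\le2/3+B/N$, and $\|L_K^{-r}f_\rho\|^2_\rho=\frac13\sum_i(2i-1)^{-4r}<1$. So the problem lies in $\mathscr M(r,s)$. We work on the event where (9) holds and (8) holds for the ladder and $x_0$. The number of nonzero labels at $x_0$ converges in law to $\mathrm{Poisson}(1/3)$. Hence each of the following cases has probability at least $1/5$.

*Exactly one label at $x_0$ is nonzero.* Then $(n_{x_0}/N)\bar y_{x_0}^2\ge N^{-2}$. With $j=1$ we have $\Gamma=1$ and $H\ge k\log(k/4)\ge4L$. Lemma 2 gives $\mathscr E(D,m)\ge\tau^{2r}/60$ for all $m\le k$.

*All labels at $x_0$ vanish.* For $m\ge k+1$, compare the minimizer with $(1-Nt/\beta)R(t)$. For this polynomial, neither the ladder nor $x_0$ contributes to $J$, and by (7) the bulk contributes at most $(\beta/N)^vZ/N$. Keeping only the points of $U$ in the objective of the minimizer, we get
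$$\sum_{i\in U}\big(y_i-f^{[v]}_{D,m}(x_i)\big)^2\le Z.$$
Lemma 3 gives $\mathscr E(D,m)\ge c_0$.

Thus $E[\mathscr E(D,m)]\ge\tau^{2r}/300$ for every $m$. □

**Proof of Theorem 2.** Take a layered problem with
$$d=\lceil L^7\rceil,\quad k=\Big\lceil\frac{L^8}{40\log L}\Big\rceil,\quad\theta=L^{-10/s},\quad a=\tau^r,\quad\beta=e^{-L^2},$$
where $\tau\in[\theta k^{-5},\theta k^{-4}]$ is chosen below. For large $N_0$, (10) holds, and by (11) the problem lies in $\mathscr M(r,s)$. Define $\Gamma$ from all $j=d$ atoms of the cluster.

*Step 1. Fluctuations of $\Gamma$.* The cluster has total mass $o(1)$, so its counts are within $o(1)$ in total variation of independent Poisson variables. Couple these with independent standard normal variables $\xi_1,\dots,\xi_d$. With high probability, for all $l\ne l'$,
$$\frac{z_l}\theta=1+\frac{\xi_l+O(N^{-1/4})}{\sqrt{N\alpha}},\qquad d^{-3}\le|\xi_l-\xi_{l'}|\le d. \tag{13}$$
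Consequently,
$$\log\Gamma=\frac{d-1}2\log(N\alpha)+\Xi+o(1),\qquad\Xi=\max_l\sum_{l'\ne l}\log\frac1{|\xi_l-\xi_{l'}|},$$
and a median $\bar\Xi$ of $\Xi$ is $O(d\log d)$.

As $\tau$ runs through its range, $H$ varies continuously between $(0.4+o(1))L^8$ and $(0.6+o(1))L^8$. So we can choose $\tau$ with
$$H=\tfrac{d-1}2\log(N\alpha)+\bar\Xi=(0.5+o(1))L^8.$$

By homogeneity, $\Xi$ is the sum of $-(d-1)\log\|\xi\|$ and a function of $\xi/\|\xi\|$. These two terms are independent, and $\sqrt{2d}\log(\|\xi\|/\sqrt d)$ is asymptotically standard normal. Since $L^3=o(\sqrt d)$, it follows that $\mathbf P[|\Xi-\bar\Xi|\le2L^3]\to0$. Each of the events $\log\Gamma-H\le-L^3$ and $\log\Gamma-H\ge L^3$ therefore has probability tending to $1/2$.

*Step 2. The two events.* We intersect both with the high-probability events above and those of Section 3. On the first, Lemma 2 gives $\mathscr E(D,m)\ge\alpha a^2/20\ge L^{-C}$ for all $m<k+d$.

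On the second, apply Lemma 5 to $\zeta_l=z_l/\theta$, whose gaps exceed $1/N$ by (13). Monic orthogonal polynomials have minimal norm among monic polynomials of their degree. Comparison with $\prod_{l'\ne l}(t-\zeta_{l'})$ thus gives $e_{d-1}\le1/\Gamma$. By Lemma 5, the monic orthogonal polynomial $\omega$ of degree $d-2\lceil L\rceil$ satisfies $|\omega(\zeta_l)|\le e^{O(L^2)}/\Gamma$ for all $l$. Its zeros lie in the convex hull of the $\zeta_l$, so $|\omega(0)|\to1$.

The polynomial $\psi(t)=R(t)\omega(t/\theta)/\omega(0)$ vanishes on the ladder. On the cluster, Lemma 1 gives
$$|\psi|\le e^{-L^3+O(L^2)}\le\beta^{L^{0.58}}.$$
By Proposition 1, $\mathscr E(D,m)\ge c_0$ for all $m\ge k+d$. Every $m$ is therefore bad on one of the two events. □

**Proof of Theorem 3.** Take a layered problem with
$$k=\lceil L^4\rceil,\quad d=\lceil e^{L^{0.7}}\rceil,\quad\theta=e^{-L^{0.8}},\quad\tau=\theta k^{-4},\quad a=e^{-L^{0.9}}.$$
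Then $H\sim8L^4\log L$. Put $\Delta=H/L$, $b=\Delta L^{-0.6}$ and $\beta=e^{-b}$. For large $N_0$, (10) holds, and (11) gives assertion (i).

Note that $\Delta\gamma+L^2=o(b)$. In particular, every fixed power of $N$ is $\beta^{o(1)}$. Define
$$\Phi_n(j)=j\log(2/w_n)-H,\qquad\text{where }\log(2/w_n)=(\tfrac12+o(1))L.$$
We work on the event where Proposition 1 holds for $D$, and Lemma 4 and Proposition 2 hold for $D$ and every training set.

*Step 1. Measuring the delay.* Let $j\in[\Delta,3\Delta]$ be an integer, so that $j=o(k)$. Put $j'=j-2\lceil L\rceil$, $w^+=(1+\gamma)w_n$, and
$$\psi_j(t)=R(t)\,\frac{T_{j'}((1-t/\theta)/w^+)}{T_{j'}(1/w^+)}\in\mathscr P_{k+j-2\lceil L\rceil}.$$
Its zeros lie in $[N^{-2},\infty)$. Use Lemma 1, Proposition 2, and the bound $T_{j'}(u)\ge\frac12(2u-1)^{j'}$ for $u\ge1$. They give
$$|\psi_j(\sigma_x)|\le e^{-\Phi_n(j)+o(b)}\quad\text{at every atom of level }\ell. \tag{14}$$

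In the other direction, let $\chi_1,\dots,\chi_j$ be the zeros of $T_j$. Their gaps are at least $4/j^2$, and $\prod_{l'\ne l}|\chi_l-\chi_{l'}|=2^{1-j}|T_j'(\chi_l)|\ge2^{1-j}$. By Proposition 2, we can select cluster eigenvalues $z_l$ with $(z_l/\theta-1)/w_n$ within $k^{-4}$ of $(1-\gamma)\chi_l$. This perturbation changes each difference by a relative amount at most $k^{-2}$. For the selected nodes,
$$\Gamma e^{-H}\le2\Big(\frac2{(1-\gamma)w_n}\Big)^{j-1}e^{-H}\le e^{\Phi_n(j)+o(b)}. \tag{15}$$

From now on $n=(1-1/V)N$. The function $\Phi_n$ increases in steps smaller than $L$, from about $-H/2$ at $\Delta$ to about $H/2$ at $3\Delta$. So there are deterministic integers $j_0,j_1\in[\Delta,3\Delta]$ with
$$-b-L\le\Phi_n(j_0)\le-b,\qquad|\Phi_n(j_1)-b/2|\le L.$$
By (15) and Lemma 2, every training set $S$ satisfies
$$\mathscr E(S,m)\ge\alpha a^2/20=N^{-o(1)}\quad\text{for all }m<k+j_0. \tag{16}$$

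*Step 2. One index is good for all training sets.* Let $p=1-tq$ minimize (5) for a training set $S$ and $m=k+j_1$, and let $f$ be the iterate. By (7), (8) and $J(p)\le1$, we have $|q|\le N$ at the $k+j_1$ nodes of Step 1. These values determine $q$. On $[0,\eta]$, each Lagrange polynomial is largest in absolute value at $0$. So Lemma 1 and (15) give
$$|q|\le\beta^{-1/2-o(1)},\qquad|1-p|\le\beta^{1/2-o(1)}\qquad\text{on }[0,\eta]. \tag{17}$$

Compare $p$ with $p^\circ=W\psi_{j_1}\in\mathscr P_m$. By (14), $|p^\circ|\le\beta^{1/2-o(1)}$ at all large eigenvalues. Since its zeros are at least $N^{-2}$, we have $1-N^3\eta\le p^\circ\le1$ on $[0,\eta]$. The contributions of the small eigenvalues to $J(p)$ and $J(p^\circ)$ thus differ by at most $\beta^{1/2-o(1)}$.

Since $J(p)\le J(p^\circ)$, the component of $p(A)\mathbf y$ on the large eigenvalues has norm at most $\beta^{1/4-o(1)}$. Together with (17) and Lemma 4, this yields
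$$\|P(\mathbf y-f(\mathbf x))\|\le N\|A^{1/2}p(A)\mathbf y\|\le\beta^{1/4-o(1)},\qquad\|q(A)\mathbf y\|\le\beta^{-1/2-o(1)}.$$

Each $K(\cdot,x_i)$ oscillates by at most $2\beta$ on a member $I$ of $\Pi$. By (4) and the second bound, $f$ oscillates there by at most $\beta^{1/2-o(1)}$. By the first bound, $f$ is then within $\beta^{1/4-o(1)}$ of $\bar y_I$ on all of $I$. Now (8) gives $|f-f_\rho|\le2N^{-1/3}$ outside a set of mass $2N^{-2}$. Hence
$$\mathscr E(S,k+j_1)\le N^{-1/2}. \tag{18}$$

*Step 3. The selected index overfits on the full sample.* Apply Hoeffding's inequality conditionally on each training set, with a union bound over $m<2N$. With high probability, every term in Definition 1 is within $N^{-1/3}$ of $\varsigma^2+\mathscr E(D\setminus D_u,m)$. By (16) and (18), every admissible index satisfies $m\ge k+j_0$.

On the full sample the cluster is narrower, and
$$\Phi_N(j_0)=\Phi_n(j_0)+\frac{j_0}2\log\frac V{V-1}\ge\frac{\Delta}{2V}-b-L.$$
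Apply (14) to $D$. At every atom of level $\ell$,
$$|\psi_{j_0}(\sigma_x)|\le e^{-\Delta/(3V)}\le e^{-\Delta L^{-0.02}}=\beta^{L^{0.58}}.$$
Proposition 1 gives $\mathscr E(D,m)\ge c_0$ for all $m\ge k+j_0$, which proves (ii). □

## 6 Appendix

This appendix contains the three postponed proofs.

**Proof of Proposition 1.** Assume (9) and the conclusions of Lemma 4. Put $g=\lceil L^{0.55}\rceil$ and
$$p^*(t)=\psi(t)W(t)F_g(t/\eta)\in\mathscr P_m.$$
We have $|W|\le\beta^{-2}$ on $[0,1]$ and $4/\eta\le\beta^{-2}$. By (6), at every large eigenvalue
$$|p^*|\le\beta^{L^{0.58}-2-2g}\le\beta.$$
On $[0,\eta]$ we have $0\le p^*(t)\le\min\{1,\eta/(g^2t)\}$, where $\eta/g^2=o(\beta/N)$. Let $p$ minimize (5), and let $f$ be the iterate.

Suppose $v=0$. Then $p^*=o(1)$ at all eigenvalues that are at least $\beta/N$. By Lemma 4, these include the eigenvalues of the atoms and those on the range of $Q$. Let $\mathbf y_\Omega$ be the part of $\mathbf y$ supported on $\Omega$. The inequality $J(p)\le J(p^*)$ gives
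$$\|Qp(A)\mathbf y\|^2\le o(N)+\|(I-Q)\mathbf y_\Omega\|^2\le Z+o(N).$$

Suppose $v=1$. Then $tp^*(t)^2=o(\beta/N)$ on the whole spectrum, and
$$\tfrac\beta N\|Qp(A)\mathbf y\|^2\le NJ(p)\le NJ(p^*)=o(\beta).$$

In both cases $\sum_{i\in U}(y_i-f(x_i))^2\le\|Qp(A)\mathbf y\|^2\le Z+o(N)$.

It remains to pass from sample points to their cells. Write $f=\sum_ic_iK(\cdot,x_i)$, so that $f(\mathbf x)=NA\mathbf c$. By Lemma 4(ii),
$$\beta\|Q\mathbf c\|\le\|Qf(\mathbf x)\|=O(\sqrt N).$$
Hence $\sum_{i\in U}(\beta'c_i)^2=o(N)$. For $i\in U$, the function $f$ equals $u_i=f(x_i)-\beta'c_i$ on the $\ell$-cell of $x_i$ outside its $(\ell+1)$-cell. Lemma 3 completes the proof. □

**Proof of Lemma 5.** Let $T$ be the tridiagonal matrix of multiplication by $t$ in the basis of orthonormal polynomials of degrees $0,\dots,d-1$. Its $(i-1,i)$ entry is $e_i/e_{i-1}$. Its eigenvalues are the $\zeta_l$, and its unit eigenvectors have zeroth coordinate $\pm d^{-1/2}$.

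Take a unit eigenvector of the principal block with indices $i,\dots,d-1$, with eigenvalue $\mu$, and extend it by zeros to a vector $u$. Then $\|(T-\mu)u\|\le e_i/e_{i-1}$. Since $u_0=0$, the squared component of $u$ along any one eigenvector of $T$ is at most $1-1/d$. At most one $\zeta_l$ is at distance less than $\delta/2$ from $\mu$. Hence $\|(T-\mu)u\|\ge\delta/(2\sqrt d)$. □

**Proof of Proposition 2.** The numbers in question are $u_x=(n_x-n\alpha)/\sqrt{2n\alpha\log d}$. Note that $d^\gamma\ge e^{L^{0.05}}$ exceeds every power of $L$, and that $w_n\le\gamma$. Bernstein's inequality gives
$$\mathbf P[|u_x|>1+\gamma]\le2\exp\Big(-\frac{(1+\gamma)^2\log d}{1+w_n}\Big)\le2d^{-1-\gamma}.$$
A union bound proves the first claim.

For the second, divide $[-1+\gamma,1-\gamma]$ into $2k^4$ equal intervals. First let the sample size be Poisson with mean $n$, so that the counts are independent. By the normal approximation, a given $u_x$ falls in a given interval with probability at least
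$$ck^{-4}d^{-(1-\gamma)^2}-O\big((n\alpha)^{-1/2}\big)\ge d^{-1+\gamma}.$$
So some interval is empty with probability at most $2k^4\exp(-d^\gamma)$. Conditioning on the sample size being $n$ multiplies this bound by at most $e\sqrt n$, and it still tends to zero. □
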